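\documentclass[10pt,letterpaper]{article}
\usepackage{palatino,amsmath,amsthm,amssymb,fullpage,hyperref}
\usepackage{algorithm,algpseudocode}
\algtext*{EndFor}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{claim}[lemma]{Claim}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{remark}[lemma]{Remark}
\newtheorem{definition}[lemma]{Definition}
\DeclareMathOperator{\tr}{\mathbf{tr}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\title{Taylor Expansions Are Nearly Optimal for Non-Integer Schatten Norms\\
under Stochastic Matrix-Vector Products}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fix a non-integer $p>1$ and let $A$ be an $n\times n$ symmetric positive semidefinite matrix. The Taylor estimator of Braverman (2018) approximates $\|A\|_p^p$ within $1\pm\epsilon$ from $O(mt)$ matrix-vector products, where $m=(n/\epsilon)^{1/p}$ is the order of the expansion and $t=\epsilon^{-2}$ is the number of probes. When products are exact, better polynomials reduce $m$ to $\sqrt m$. We show that a small amount of noise rules out such an acceleration for every adaptive algorithm.

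Suppose that $\lambda_1(A)\ge 1/6$ and that each product uses a fresh random matrix $X$ with mean $A$, with $0\preceq X\preceq I$, and within distance $\eta$ of $A$ in the \emph{nuclear} norm. For every fixed $\eta\in(0,1]$ we prove that $\Omega(m/\log^3n+t)$ products are necessary, and that a variant of the Taylor estimator needs only $O(m+t)$. For condition numbers $\kappa\le m$, the linear dependence on $\kappa$ is also optimal up to a factor of $\log^3n$. The lower bound applies even when the noise is so small that every single sample has the correct Schatten norm to within the required accuracy.
\end{abstract}

\section{Introduction}

Large matrices that come from data are often accessible only through their products with vectors. Frequently each product is computed from a new random minibatch, so that no two products use quite the same matrix. We study the effect of this on the estimation of the Schatten norm
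$$
\|A\|_p=\Big(\sum_i\sigma_i(A)^p\Big)^{1/p},
$$
where the $\sigma_i(A)$ are the singular values of $A$. We take $A\in\R^{n\times n}$ symmetric positive semidefinite (SPSD), with eigenvalues $\lambda_1(A)\ge\dots\ge\lambda_n(A)$, so that $\|A\|_p^p=\tr A^p$. Throughout, $p>1$ is a fixed non-integer, $0<\epsilon\le1/2$, and
$$
m=(n/\epsilon)^{1/p},\qquad t=\epsilon^{-2}.
$$

\subsection{Our Results and Related Work}

Braverman \cite{B} rescales $A$ so that $1/6\le\lambda_1(A)\le1$, truncates the Taylor series of $x^p$ at $x=1$ after $O(m)$ terms, and applies the Hutchinson estimator \cite{Hut} with $O(t)$ probes. If $\lambda_1(A)/\lambda_n(A)\le\kappa$, then $O(\kappa\log(\kappa/\epsilon))$ terms suffice. With exact products the Taylor series is quadratically wasteful, since Jackson's theorem gives polynomials of degree $d$ within $O(d^{-2p})$ of $x^p$ on $[0,1]$. We show that the waste disappears, up to logarithms, in the following model. As in \cite[Remark 4.2]{B}, we take the scaling of $A$ as given.

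\begin{definition}\label{def}
Let $0<\eta\le1$ and $\lambda_1(A)\ge1/6$. An \emph{$\eta$-oracle} for $A$ is a distribution of symmetric matrices $X$ such that $\E X=A$ and, almost surely,
$$
0\preceq X\preceq I,\qquad \|X-A\|_1\le\eta .
$$
In a \emph{stochastic product} an algorithm chooses $v$ and receives $Xv$, for a new independent sample $X$. Let $Q(n,\epsilon,\eta,\kappa)$ be the least number of products with which a randomized adaptive algorithm can output a number in $(1\pm\epsilon)\|A\|_p^p$, with probability at least $2/3$, for every $\eta$-oracle with $\lambda_1(A)/\lambda_n(A)\le\kappa$. The value $\kappa=\infty$ means that nothing is promised. Time and memory are unrestricted.
\end{definition}

Theorems \ref{th:upper} and \ref{th:lower} show that, for fixed $\eta$ and large $n$,
\begin{equation}\label{eq:main}
\Omega\Big(\frac{m}{\log^3n}+t\Big)\ \le\ Q(n,\epsilon,\eta,\infty)\ \le\ O(m+t).
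\end{equation}
The estimator of \cite{B} itself remains correct in this model (Remark \ref{rem:B}). So its cost $mt$ can be lowered to $m+t$, and after that by at most a factor of $O(\log^3n)$. Table \ref{tb} also lists the bounds that involve $\kappa$.

\begin{table}[htb]
\centering
\begin{tabular}{cccc}
\hline\hline
Products & $\kappa$ & Number of products & Citation\\
\hline
exact & no & $O(mt)$ & \cite{B}, Theorem 3.1\\
exact & yes & $O(\kappa t\log(\kappa/\epsilon))$ & \cite{B}, Remark 4.2\\
exact & no & $O(\sqrt m\,t)$ & Jackson's theorem and \cite{Hut}\\
\hline
stochastic & no & $O(m+t)$ & Theorem \ref{th:upper}\\
stochastic & no & $\Omega(m/\log^3n+t)$ & Theorem \ref{th:lower}\\
stochastic & yes & $O(\kappa\log(2/\epsilon)+t)$ & Theorem \ref{th:upper}\\
stochastic & yes & $\Omega(\kappa/\log^3n)$, if $\log^4n\le\kappa\le m$ & Theorem \ref{th:lower}\\
\hline
\end{tabular}
\caption{The cost of a $(1\pm\epsilon)$ approximation of $\|A\|_p^p$ for a scaled matrix $A$, with probability $2/3$. The non-integer $p>1$ and the noise level $\eta$ are fixed.}\label{tb}
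\end{table}

The lower bound is our main result. It is not caused by a lack of information in the samples. By Lidskii's inequality, every sample satisfies $\sum_i|\lambda_i(X)-\lambda_i(A)|\le\eta$, and hence $|\tr X^p-\tr A^p|\le p\eta$. Fix $\epsilon$, and let $\eta$ be a much smaller constant. An algorithm that could hold \emph{one} sample fixed would finish after $O(n^{1/(2p)})$ products. When the sample changes after every product, $\Omega(n^{1/p}/\log^3n)$ products are needed. For integer exponents, in contrast, $O(t)$ stochastic products suffice. We do not determine the right power of $\log n$ in (\ref{eq:main}), nor the optimal dependence on $\eta$ as $\eta\to0$.

In the hard instance, all of the noise lives on a hidden subspace of dimension about $\eta m/\log^2n$, on which $A$ is tiny. Informally, any attempt to resolve the small eigenvalues of $A$ quickly also amplifies the noise in this subspace, and the algorithm has too few products to project the subspace away. The formal statement is Theorem \ref{th:poly}. As a function of any one small eigenvalue, the acceptance probability of an algorithm is very close to a polynomial of degree $O(\log n)$, although the algorithm makes polynomially many adaptive products.

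For exact products, see \cite{HMAS,MNSUW,BJMMR} for algorithms based on Chebyshev polynomials and deflation. The closest lower bound is due to Derezi\'nski, Epperly and Meyer \cite{DEM}, who bound the cost of a spectral sum in large dimension from below by an approximation degree. No bound that is valid for exact products can exceed $O(\sqrt m\,t)$. The sensitivity of acceleration to errors is familiar in optimization. Devolder, Glineur and Nesterov \cite{DGN} study it for deterministic errors, and Jain et al.\ \cite{JKKNS} note that rarely sampled directions can prevent acceleration for statistical reasons. We know of no earlier lower bound for spectral sums that exceeds the Chebyshev rate when each sample is accurate by itself.

Several of our tools are borrowed. Agarwal, Bullins and Hazan \cite{ABH} evaluate a Taylor series with independent samples in order to invert a Hessian. Multilevel trace estimation with polynomials is due to Hallman and Troester \cite{HT}. Treating an acceptance probability as a polynomial is the idea of the polynomial method \cite{BBCMW}. Priors with matching moments are standard in functional estimation \cite{LNS,WY,JVHW}. They separate integer from non-integer exponents for R\'enyi entropy \cite{AOST}, and Yang \cite{Y} uses them for linear sketches of Schatten norms. Our diagonal instance, which is needed only when $m>n$, is an adaptation of \cite{WY,JVHW}.

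\subsection{Roadmap}
Section \ref{sec:hutch} bounds the variance of the Hutchinson estimator under stochastic products, and Section \ref{sec:alg} derives the upper bound. Section \ref{sec:one} analyzes an oracle with a single hidden eigenvalue. Section \ref{sec:lower} deduces the lower bounds. Four auxiliary claims are proved in Section \ref{sec:tech}.

\subsection{Notations}
The norms $\|\cdot\|_1,\|\cdot\|_2,\|\cdot\|_\infty$ are the nuclear, Frobenius and operator norms, and $|v|$ is the Euclidean length of a vector. Logarithms are natural. The letters $c,C$ and the symbol $O(\cdot)$ stand for positive constants that may depend on $p$; in Section \ref{sec:one} they are absolute. A standard Gaussian vector or matrix has independent $N(0,1)$ entries. We rely on the following known facts.

\begin{lemma}[\cite{Hut}]\label{lm:hut}
If $g$ has independent Rademacher entries and $F$ is a real square matrix, then $\E\,g^TFg=\tr F$ and $\Var(g^TFg)\le2\|F\|_2^2$.
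\end{lemma}

\begin{lemma}[see \cite{DS,Led}]\label{lm:gauss}
Let $a>0$.
\begin{enumerate}
\item[(a)] A $\chi^2_d$ variable lies outside $[2d/3,4d/3]$ with probability at most $2e^{-d/72}$.
\item[(b)] An $L$-Lipschitz function of a standard Gaussian vector exceeds its mean by more than $La$ with probability at most $e^{-a^2/2}$.
\item[(c)] A standard Gaussian $k\times N$ matrix, $N\le k$, has $\sigma_{\min}<\sqrt k-\sqrt N-a$ with probability at most $e^{-a^2/2}$.
\item[(d)] If $u$ is a uniform unit vector in $\R^d$ and $|v|\le1$, then $(u^Tv)^2>a$ with probability at most $2e^{-da/2}$.
\end{enumerate}
\end{lemma}

\section{Hutchinson Estimator with Stochastic Products}\label{sec:hutch}

Algorithm \ref{alg:probe} is the basic loop of \cite{B}, with arbitrary coefficients and a new sample in each step.

\begin{algorithm}[htb]
\caption{\label{alg:probe}}
\begin{algorithmic}[1]
\State \textbf{Input:} an $\eta$-oracle for $A$ and a polynomial $f(x)=\sum_{j=0}^d\theta_j(1-x)^j$.
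\State \textbf{Output:} an estimate $H(f)$ of $\tr f(A)$.
\State Draw $g$ with independent Rademacher entries and set $v_0=g$.
\For{$j=1,\dots,d$}
\State $v_j=v_{j-1}-X_jv_{j-1}$ \Comment one stochastic product
\EndFor
\State Return $H(f)=\sum_{j=0}^d\theta_j\,g^Tv_j$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:var}
The output of Algorithm \ref{alg:probe} satisfies $\E H(f)=\tr f(A)$ and
$$
\Var H(f)\le2\|f(A)\|_2^2+3\eta^2\sum_{i=1}^d\Big(\sum_{j\ge i}|\theta_j|\Big)^2 .
$$
\end{theorem}
\begin{proof}
We have $H(f)=g^TFg$ with $F=\sum_j\theta_j(I-X_j)\cdots(I-X_1)$, and $F$ is independent of $g$. Telescoping each product gives $F=f(A)+\sum_{i=1}^dD_i$, where
$$
D_i=\Big(\sum_{j\ge i}\theta_j(I-A)^{j-i}\Big)(A-X_i)(I-X_{i-1})\cdots(I-X_1).
$$
The $D_i$ are martingale differences, so $\E F=f(A)$. The matrices $I-A$ and $I-X_j$ are contractions, so $|\tr D_i|$ and $\|D_i\|_2$ are both at most $\|D_i\|_1\le\eta\sum_{j\ge i}|\theta_j|$. By Lemma \ref{lm:hut} and the orthogonality of martingale differences,
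$$
\Var H(f)\le2\,\E\|F\|_2^2+\Var(\tr F)=2\|f(A)\|_2^2+\sum_i\E\big[2\|D_i\|_2^2+(\tr D_i)^2\big].
$$
This gives the stated bound.
\end{proof}

\begin{remark}\label{rem:B}
Algorithm 2 of \cite{B} uses a polynomial $f$ with $\theta_j=(-1)^j\binom pj$ for $1\le j\le d$. By \cite[Claims 5.1 and 5.3]{B}, $\sum_{j\ge i}|\theta_j|=O(i^{-p})$, and $|f(x)-x^p|=O(d^{-p})$ on $[0,1]$. Recall that $\tr A^p\ge6^{-p}$. For a suitable $d=O(m)$ the bias of $H(f)$ is therefore at most $\frac\epsilon2\tr A^p$, and its variance is $O((\tr A^p)^2)$. So the average of $O(t)$ probes is correct with probability $2/3$ under any $\eta$-oracle. For an integer exponent we can take $f(x)=x^p$, and $O(t)$ products suffice.
\end{remark}

\section{Algorithm with $O(m+t)$ products}\label{sec:alg}

Let $r=\lceil p\rceil$ and $a_j=(-1)^j\binom{p-r}{j}$, so that $x^{p-r}=\sum_{j\ge0}a_j(1-x)^j$ on $(0,1]$. Fix a smooth non-increasing function $w:\R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. Define the tapered expansions and their differences by
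\begin{equation}\label{eq:taper}
f_d(x)=x^r\sum_{j\ge0}w(j/d)\,a_j(1-x)^j,\qquad
\Delta_0=f_1,\qquad \Delta_\ell=f_{2^\ell}-f_{2^{\ell-1}}\quad(\ell\ge1).
\end{equation}

\begin{algorithm}[htb]
\caption{\label{alg:multi}}
\begin{algorithmic}[1]
\State \textbf{Input:} an $\eta$-oracle for $A$, the accuracy $\epsilon$, and $\kappa\in[1,\infty]$.
\State \textbf{Output:} an estimate $y$ of $\|A\|_p^p$.
\State Let $L$ be the least integer with $2^L\ge\min\{12pm,\ 6\kappa\log(2/\epsilon)\}$.
\For{$\ell=0,\dots,L$}
\State $t_\ell=\lceil C_0\,t\,2^{-\ell(p+1)/2}\rceil$ \Comment $C_0$ is a large constant that depends on $p$
\State Let $y_\ell$ be the average of $t_\ell$ independent copies of $H(\Delta_\ell)$. \Comment Algorithm \ref{alg:probe}
\EndFor
\State Return $y=y_0+\dots+y_L$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:upper}
Fix a non-integer $p>1$. For every $\eta$-oracle with $\lambda_1(A)/\lambda_n(A)\le\kappa$, Algorithm \ref{alg:multi} returns a number in $(1\pm\epsilon)\|A\|_p^p$ with probability at least $2/3$. It uses
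$$
O\big(\min\{m,\ \kappa\log(2/\epsilon)\}+t\big)
$$
products.
\end{theorem}
\begin{proof}
Write $T=\tr A^p\ge6^{-p}$ and $d=2^L$.

\subsection*{Bounding the bias}
We have $\E y=\tr f_d(A)$. By Claim \ref{cl:taper}, $0\le x^p-f_d(x)\le x^pe^{-dx}\le(p/d)^p$. Since $\lambda_n(A)\ge1/(6\kappa)$,
$$
0\le T-\E y\le\min\{n(p/d)^p,\ Te^{-d/(6\kappa)}\}\le\epsilon T/2 .
$$

\subsection*{Bounding the variance}
Claim \ref{cl:taper} gives $\|\Delta_\ell(A)\|_2^2\le C2^{-\ell p}T$. It also shows that the second term in Theorem \ref{th:var} is $O(2^{\ell(1-2p)})=O(2^{-\ell p})$. Thus $\Var H(\Delta_\ell)\le C2^{-\ell p}T^2$, and for large $C_0$
$$
\Var y\le\frac{C\epsilon^2T^2}{C_0}\sum_{\ell\ge0}2^{-\ell(p-1)/2}\le\frac{\epsilon^2T^2}{12}.
$$
Chebyshev's inequality now proves correctness. The number of products is $O(\sum_{\ell\le L}2^\ell t_\ell)=O(2^L+t)$.
\end{proof}

\section{Estimates for one hidden eigenvalue}\label{sec:one}

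For positive integers $k$ and $b$, let
\begin{equation}\label{eq:W}
W=GG^T/\zeta ,
\end{equation}
where $G$ is a standard Gaussian $k\times b$ matrix and $\zeta$ is an independent $\chi^2_b$ variable. This is the covariance matrix of a minibatch of size $b$, with a random normalization. Its law is invariant under rotations, so we may place $W$ on any $k$-dimensional subspace and extend it by zero.

For real $x$, consider the following experiment. A uniform unit vector $u\in\R^{k+1}$ is drawn once. The $i$-th query $v_i\in\R^{k+1}$ is then answered by
$$
y_i=(x\,uu^T+W_i)\,v_i,
$$
where $W_1,W_2,\dots$ are independent copies of $W$ on $u^\perp$.

\begin{theorem}\label{th:poly}
There are absolute constants $c_1,c_2\in(0,1)$ and $C$ with the following property. Let $1\le N\le c_1k/b$. Let a deterministic adaptive algorithm make $N$ queries in this experiment, and let $\phi(x)$ be the probability that it accepts. Then some real polynomial of degree at most $b$ is within $Cke^{-c_2b}$ of $\phi$ on $[0,1]$.
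\end{theorem}

\begin{proof}
Below, $c_0\le1/4$ is a positive absolute constant that comes from Lemma \ref{lm:gauss} and works for all sufficiently small $c_1$. We put
$$
\psi=2000\,c_1b,\qquad c_2=c_0/2,
$$
and take $c_1$ small enough that $2\psi\le c_2b$. Note that $b/k\le c_1$ and $N\le c_1k$. We may assume that $ke^{-c_2b}$ is below any given absolute constant, since otherwise the zero polynomial works. In particular $b$ is large.

We may also assume that the queries are unit vectors. Denote
$$
s_i=v_i^Ty_i,\qquad q_i=|y_i|^2,\qquad \omega_i=(u^Tv_i)^2 .
$$
The transcript of the first $j\le N$ queries is the matrix $Y_j=[y_1,\dots,y_j]$. It determines $V_j=[v_1,\dots,v_j]$ and the next query. Call $Y_j$ \emph{regular} if
$$
s_i\ge\frac14\quad\text{for all }i\le j,\qquad\text{and}\qquad\sigma_{\min}(Y_j)^2\ge\frac{k}{100b}.
$$
Let $\Omega_j$ be the event that $\omega_i\le b/k$ for all $i\le j$. In the first three steps we fix $j$ and write $Y=Y_j$, $V=V_j$ and $B_x=Y-xV$.

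\subsection*{The law of the transcript}
Let $\bar v_i,\bar y_i$ be the projections of $v_i,y_i$ onto $u^\perp$. We have $u^Ty_i=x\,u^Tv_i$ and $\bar y_i=W_i\bar v_i$. Consequently
\begin{equation}\label{eq:gram}
|\bar v_i|^2=1-\omega_i,\qquad \bar v_i^T\bar y_i=s_i-x\omega_i,\qquad|\bar y_i|^2=q_i-x^2\omega_i .
\end{equation}
The columns $y_i-xv_i=\bar y_i-x\bar v_i$ of $B_x$ lie in $u^\perp$. Given $u$, their joint density on $(u^\perp)^j$ is $\prod_i\rho(\bar y_i\mid\bar v_i)$, where $\rho$ is the density in Claim \ref{cl:density}.

Since $v_i$ depends only on $y_1,\dots,y_{i-1}$, the map $Y\mapsto B_x$ is a bijection of $\R^{(k+1)\times j}$ that preserves Lebesgue measure. It does not involve $u$. So Claim \ref{cl:BP} gives, for every measurable $F\ge0$,
\begin{equation}\label{eq:law}
\E\,F(u,Y)=\gamma_j\int J(x)\ \E_{u\perp B_x}\Big[F(u,Y)\prod_{i\le j}\rho(\bar y_i\mid\bar v_i)\Big]\,dY,
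\qquad J(x)=\det(B_x^TB_x)^{-1/2}.
\end{equation}
Here $u\perp B_x$ is a uniform unit vector orthogonal to the columns of $B_x$. The degenerate case $\bar v_j=0$ has probability zero, by induction on $j$ using (\ref{eq:law}).

Suppose that $Y$ is regular, $\Omega_j$ holds and $|x|\le2$. Substituting (\ref{eq:gram}) into the formula for $\rho$, we get
\begin{equation}\label{eq:factor}
\gamma_j\prod_{i\le j}\rho(\bar y_i\mid\bar v_i)=\pi(Y)\,e^{\Psi(x,\omega)},
\end{equation}
where $\pi(Y)>0$ depends on neither $x$ nor $u$, and
$$
\Psi(z,\omega)=\sum_{i\le j}\Big[\frac{1-b}2\log(1-\omega_i)+\frac{3b-2}2\log\Big(1-\frac{z\omega_i}{s_i}\Big)-\frac{k+2b-1}2\log\Big(1-\frac{(z+z^2)\omega_i}{s_i+q_i}\Big)\Big].
$$
Now allow complex arguments with $|z|\le2$ and $|\omega_i|\le b/k$. Regularity gives $q_i\ge k/(100b)$. So the quantities subtracted from $1$ in the three logarithms have moduli at most $b/k$, $8b/k$ and $600b^2/k^2$, all below $1/2$. Hence $\Psi$ is analytic in this range, and
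\begin{equation}\label{eq:psi}
|\Psi(z,\omega)|\le N\Big(b\cdot\frac bk+3b\cdot\frac{8b}k+3k\cdot\frac{600b^2}{k^2}\Big)\le\psi .
\end{equation}

\subsection*{Complex values of the eigenvalue}
Fix a regular $Y$. The matrix $U=Y(Y^TY)^{-1/2}$ has orthonormal columns. The matrix $R=V(Y^TY)^{-1/2}$ satisfies $\|R\|_2^2\le100bN/k\le100c_1$. For complex $z$ with $|z|\le4$ we have, with plain transposes,
$$
B_z^TB_z=(Y^TY)^{1/2}(I+K_z)(Y^TY)^{1/2},\qquad K_z=-z(U^TR+R^TU)+z^2R^TR,
$$
and $\|K_z\|_2=O(\sqrt{c_1})$. Therefore $J$ has the analytic extension
$$
J(z)=\det(Y^TY)^{-1/2}\exp\big(-\tfrac12\tr\log(I+K_z)\big).
$$
Since $|\tr\log(I+K_z)-\tr K_z|\le\|K_z\|_2^2$, the exponent equals $z\tr(U^TR)+O(c_1)$. The number $\tr(U^TR)$ need not be small, but it is real. Thus for $|z|\le2$,
\begin{equation}\label{eq:J}
|J(z)|\le2\max\{J(2),J(-2)\}.
\end{equation}

The projector onto the orthogonal complement of the columns of $B_x$ has the analytic extension
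$$
P_z=I-(U-zR)(I+K_z)^{-1}(U-zR)^T .
$$
For $|z|\le4$ we have $\|P_z-P_0\|_\infty=O(\sqrt{c_1})\le1/20$. For real $x$ we realize $u\perp B_x$ as $P_xg/|P_xg|$, where $g\in\R^{k+1}$ is standard Gaussian. Then $\omega_i=\omega_i(x)$, where
$$
\omega_i(z)=\frac{(g^TP_zv_i)^2}{g^TP_zg}.
$$
Call $g$ \emph{good} for $Y$ if
$$
|g|^2\le2k,\qquad g^TP_0g\ge k/2,\qquad\max_{i\le j}\ \sup_{|z|\le2}|g^TP_zv_i|\le\sqrt b/2 .
$$
This notion does not depend on $x$. For good $g$ and $|z|\le2$ we have $|g^TP_zg|\ge k/4$. So $\omega_i(z)$ is analytic and $|\omega_i(z)|\le b/k$.

We next check that $g$ is usually good. The first two conditions are covered by Lemma \ref{lm:gauss}(a). For the third, expand $P_zv_i=\sum_lz^l\nu_l$. The vectors $\nu_l$ are real, and Cauchy's estimate gives $|\nu_l|\le2\cdot4^{-l}$. The supremum is at most $\sum_l2^l|g^T\nu_l|$, which is a $4$-Lipschitz function of $g$ with mean at most $4$. By Lemma \ref{lm:gauss}(b) and a union bound over $i$,
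\begin{equation}\label{eq:bad}
\Pr[g\text{ is not good for }Y]\le Cke^{-c_0b}\le1/2 .
\end{equation}

\subsection*{Bounding the total mass}
Let $x\in[-2,2]$ and apply (\ref{eq:law}) with $F=1$. On the right, keep only regular $Y$ and good $g$. By (\ref{eq:factor}), (\ref{eq:psi}) and (\ref{eq:bad}),
\begin{equation}\label{eq:mass}
\int_{Y\text{ regular}}J(x)\,\pi(Y)\,dY\le2e^\psi .
\end{equation}

\subsection*{Bounding the exceptional runs}
Let $x\in[0,1]$. We first show that
\begin{equation}\label{eq:reg}
\Pr[\text{for some }j,\ \Omega_j\text{ holds and }Y_j\text{ is not regular}]\le Cke^{-c_0b}.
\end{equation}
Condition on $u$ and put $\hat v_i=\bar v_i/|\bar v_i|$. By Claim \ref{cl:density},
$$
\bar y_i=\frac{|\bar v_i|\sqrt{\xi_i}}{\zeta_i}\big(\sqrt{\xi_i}\,\hat v_i+g_i'\big).
$$
Given the past, $\xi_i$ and $\zeta_i$ are $\chi_b^2$ variables and $g_i'$ is standard Gaussian on $\{u,\hat v_i\}^\perp$. Take new independent variables $\delta_i\sim N(0,1)$ and set $g_i=g_i'+\delta_i\hat v_i$. Then $g_1,\dots,g_N$ are independent standard Gaussian vectors in $u^\perp$. By Lemma \ref{lm:gauss}, except with probability $Cke^{-c_0b}$,
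$$
\xi_i,\zeta_i\in[2b/3,4b/3]\ \text{ and }\ |\delta_i|\le\sqrt b\ \text{ for all }i,\qquad\sigma_{\min}([g_1,\dots,g_N])\ge\sqrt k/2 .
$$
Suppose that these bounds hold, together with $\Omega_j$. For $i\le j$ we have $|\bar v_i|^2\ge1/2$, so $s_i\ge|\bar v_i|^2\xi_i/\zeta_i\ge1/4$. Moreover $\bar y_i$ is a multiple of $g_i+(\sqrt{\xi_i}-\delta_i)\hat v_i$. The square of the multiplier is at least $3/(16b)$, and $|\sqrt{\xi_i}-\delta_i|\le3\sqrt b$. Hence
$$
\sigma_{\min}(Y_j)^2\ge\sigma_{\min}([\bar y_1,\dots,\bar y_j])^2\ge\frac3{16b}\Big(\frac{\sqrt k}2-3\sqrt{bN}\Big)^2\ge\frac k{100b}.
$$
This proves (\ref{eq:reg}).

Next let $1\le j<N$. The query $v_{j+1}$ is determined by $Y_j$, and the vector $u\perp B_x$ is uniform in a subspace of dimension at least $k/2$. So (\ref{eq:law})--(\ref{eq:psi}), (\ref{eq:mass}) and Lemma \ref{lm:gauss}(d) give
$$
\Pr[\Omega_j\text{ holds},\ Y_j\text{ is regular},\ \omega_{j+1}>b/k]\le2e^\psi\cdot e^\psi\cdot2e^{-b/4}.
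$$
Also $\Pr[\omega_1>b/k]\le2e^{-b/2}$. Consider the first index $i$ with $\omega_i>b/k$, if there is one. Summing these bounds and using (\ref{eq:reg}), we obtain
\begin{equation}\label{eq:typical}
\Pr[\Omega_N\text{ holds and }Y_N\text{ is regular}]\ge1-Cke^{-c_2b}.
\end{equation}

\subsection*{The final bound for $\phi$}
Take $j=N$. Let $\mathcal Y$ be the set of regular transcripts on which the algorithm accepts, and define
$$
\tilde\phi(z)=\int_{\mathcal Y}J(z)\,\pi(Y)\ \E_g\big[\mathbf 1\{g\text{ is good for }Y\}\,e^{\Psi(z,\omega(z))}\big]\,dY .
$$
For $|z|<2$ the integrand is analytic in $z$. By (\ref{eq:psi}) and (\ref{eq:J}) it is dominated by $2e^\psi(J(2)+J(-2))\pi(Y)$. So (\ref{eq:mass}) shows that $\tilde\phi$ is analytic on this disc, with $|\tilde\phi|\le8e^{2\psi}$. Its Taylor polynomial of degree $b$ at $0$ is real. By Cauchy's estimate, this polynomial differs from $\tilde\phi$ on $[0,1]$ by at most $8e^{2\psi}2^{-b}\le8e^{-c_2b}$.

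Finally let $x\in[0,1]$. By (\ref{eq:typical}), $\phi(x)$ is within $Cke^{-c_2b}$ of
$$
\Pr[Y_N\in\mathcal Y\text{ and }\Omega_N\text{ holds}]=\int_{\mathcal Y}J(x)\,\pi(Y)\ \E_g\big[\mathbf 1_{\Omega_N}e^{\Psi(x,\omega(x))}\big]\,dY .
$$
Every good $g$ satisfies $\Omega_N$. By (\ref{eq:psi}), (\ref{eq:bad}) and (\ref{eq:mass}), the other values of $g$ contribute at most $2e^{2\psi}\cdot Cke^{-c_0b}$. Thus $|\phi(x)-\tilde\phi(x)|\le Cke^{-c_2b}$, and the proof is complete.
\end{proof}

\section{Lower bounds with and without $\kappa$}\label{sec:lower}

\begin{theorem}\label{th:lower}
Fix a non-integer $p>1$. There is $c>0$ such that, for all $n$ large enough in terms of $p$, and all $0<\epsilon\le1/2$, $0<\eta\le1$ and $1\le\kappa\le\infty$,
$$
Q(n,\epsilon,\eta,\kappa)\ge\Big\lfloor\frac{c\,\eta\min\{m,\kappa\}}{\log^3n}\Big\rfloor
\qquad\text{and}\qquad
Q(n,\epsilon,\eta,\infty)\ge\lfloor c\,\eta^2t\rfloor .
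$$
Both bounds hold even under the promise $\lambda_1(A)=1$.
\end{theorem}

\begin{proof}
We begin with the first bound. Let $N$ be its right-hand side, and assume $N\ge1$. Let $c_1,c_2$ be the constants of Theorem \ref{th:poly}, and put $b=\lceil(3/c_2)\log n\rceil$. Claim \ref{cl:moments} with $K=32$ provides a constant $h\in(0,1)$ and measures $\mu_0,\mu_1$ on $[0,1]$ whose moments agree up to degree $b$. Set
$$
M=\min\{m,\kappa\},\qquad k=\Big\lfloor\frac{h\eta M}{12b^2}\Big\rfloor,\qquad\beta=\frac\eta{4k},\qquad\tau=\frac{h\beta}{b^2}.
$$
If $c$ is small, then $N\ge1$ implies $k\ge1$ and $N\le c_1k/b$. Also $3/M\le\tau\le\beta\le1/4$.

We construct an oracle that depends on parameters $x_1,\dots,x_{n_0}\in[0,1]$, where $n_0\ge n/3$. Under hypothesis $\iota\in\{0,1\}$ these are drawn once, independently, from $\mu_\iota$. We first show that $N$ products distinguish the hypotheses with advantage $o(1)$.

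\subsection*{The instance for $k\le n/2$}
Let $n_0=n-1-k$, and draw a Haar orthogonal matrix $O$ of order $n-1$ once. A sample is
\begin{equation}\label{eq:X}
X=\diag\big(1,\ \tau I+\beta\,O\diag(W,x_1,\dots,x_{n_0})\,O^T\big),
\end{equation}
where $W$ is the matrix (\ref{eq:W}) conditioned on $\tr W\le2k$. Then $0\preceq X\preceq I$, because $\tau+2k\beta\le1$. Also $\|X-A\|_1=\beta\|W-\E W\|_1\le4k\beta=\eta$. So this is an $\eta$-oracle for every choice of $O$ and of the $x_i$. By rotation invariance, $\E W$ is a multiple of $I$, and $\E W\preceq2I$.

By Lemma \ref{lm:gauss}(a), the conditioning discards probability at most $4e^{-b/72}$. We may assume $c_2\le1/72$, so this is at most $4n^{-3}$. Removing the conditioning therefore changes any acceptance probability by at most $4Nn^{-3}=o(1)$. We remove it for the following hybrid argument.

Change the law of the $x_i$ from $\mu_0$ to $\mu_1$ one index at a time. At index $i$, fix the coins of the algorithm, all the other $x_l$, and the columns of $O$ that belong to those $x_l$. The orthogonal complement of these columns in $\R^{n-1}$ has dimension $k+1$. The column $u$ that belongs to $x_i$ is a uniform unit vector in this complement. There $X$ acts as $\tau I+\beta(x_iuu^T+W)$, with $W$ placed on $u^\perp$, and the rest of $X$ is fixed.

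Each product can thus be simulated by one query in the experiment of Section \ref{sec:one}, with $x=x_i$. By Theorem \ref{th:poly}, the acceptance probability is within $Ckn^{-3}$ of a polynomial of degree at most $b$ in $x_i$. This polynomial has the same mean under $\mu_0$ and $\mu_1$. Summing over $i$, the advantage is at most $2Cn_0kn^{-3}=o(1)$.

\subsection*{The instance for $k>n/2$}
Let $n_0=n-1$, and let $e_1,\dots,e_{n_0}$ be the coordinate vectors of $\R^{n_0}$. A sample is
$$
X=\diag\big(1,\ \tau I+\tfrac\eta2Z\big),
$$
where $Z=e_ie_i^T$ with probability $x_i/(2k)$ for each $i$, and $Z=0$ otherwise. This is an $\eta$-oracle for $A=\diag(1,\tau+\beta x_1,\dots,\tau+\beta x_{n_0})$.

Fix the coins of the algorithm and all $x_l$ with $l\ne i$. The acceptance probability is a sum, over the accepted sequences $(Z_1,\dots,Z_N)$, of products of the probabilities above. It is therefore a polynomial in $x_i$. For complex $x_i$ with $|x_i|\le2$, the moduli of the probabilities for one sample sum to at most $1+2/k$. So the polynomial is bounded by $(1+2/k)^N\le e^2$ on this disc. Its truncation to degree $b$ has error at most $e^22^{-b}$ on $[0,1]$. The same hybrid argument bounds the advantage by $2e^2n2^{-b}=o(1)$.

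\subsection*{Back to the Schatten norm}
In both instances $\lambda_1(A)=1$ and $\lambda_n(A)\ge\tau\ge1/\kappa$. Furthermore
$$
\tr A^p=T_*+S,\qquad S=\sum_{i\le n_0}(\tau+\beta x_i)^p,
$$
where $T_*$ is deterministic and is the same under both hypotheses. We have $1\le T_*\le2$, because the noisy block in (\ref{eq:X}) contributes at most $k(3\beta)^p\le3k\beta\le1$.

Let $S_\iota$ be the mean of $S$ under hypothesis $\iota$. Claim \ref{cl:moments} gives $S_1\ge32S_0$. Also
$$
S_0\ge n_0\tau^p\ge(n/3)(3/m)^p\ge\epsilon .
$$
The terms of $S$ lie in $[\tau^p,(2\beta)^p]$, so $\Var S/S_\iota^2=O(b^{2p}/n)$. Hence $S\in[S_\iota/2,2S_\iota]$ with probability $1-o(1)$. On this event a correct output is at most
$$
(1+\epsilon)(T_*+2S_0)\le T_*+2\epsilon+3S_0\le T_*+5S_0
$$
under hypothesis $0$, and it is at least
$$
(1-\epsilon)(T_*+16S_0)\ge T_*-2\epsilon+8S_0\ge T_*+6S_0
$$
under hypothesis $1$. A correct algorithm thus distinguishes the hypotheses with advantage at least $1/3-o(1)$. So it makes more than $N$ products, and the first bound follows.

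\subsection*{The bound in terms of $t$}
Assume $c\eta^2t\ge1$. For small $c$ this gives $\gamma:=2^{p+3}\epsilon/\eta\le1/4$. Let $X=\diag(1,(1+\eta\xi)/2,0,\dots,0)$, where $\xi$ is a Bernoulli variable whose mean is either $1/2$ or $1/2+\gamma$. The two values of $\tr A^p$ are at most $2$, and they differ by at least $2^{1-p}\eta\gamma/2=8\epsilon$. A correct output therefore identifies the mean of $\xi$. By Pinsker's inequality this takes $\Omega(\gamma^{-2})=\Omega(\eta^2t)$ samples.
\end{proof}

\begin{remark}
Run the first construction with $\epsilon=1/2$ and an arbitrary constant $K$. Then $T_*\le4S_0$, so with probability $1-o(1)$ the two values of $\tr A^p$ differ by a factor of at least $K/12$. Hence, for fixed $\eta$, approximating $\|A\|_p$ within any fixed factor takes $\Omega(n^{1/p}/\log^3n)$ stochastic products.
\end{remark}

\section{Technical Lemmas}\label{sec:tech}

\begin{claim}\label{cl:taper}
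On $[0,1]$ the polynomials in (\ref{eq:taper}) satisfy
$$
0\le x^p-f_d(x)\le x^pe^{-dx},\qquad0\le\Delta_\ell(x)\le\min\{x^p,\ C2^{-\ell p}\}.
$$
The degree of $\Delta_\ell$ is $O(2^\ell)$. The absolute values of its coefficients in the basis $(1-x)^j$ sum to $O(2^{-\ell p})$.
\end{claim}
\begin{proof}
Since $-1<p-r<0$, the $a_j$ are positive and non-increasing. So for $0<x\le1$,
$$
0\le x^p-f_d(x)\le x^r\sum_{j\ge d}a_j(1-x)^j\le x^r(1-x)^d\sum_{j\ge0}a_j(1-x)^j=x^p(1-x)^d .
$$
The pointwise bound on $\Delta_\ell$ follows, because $f_d$ is nonnegative and increases with $d$, and $x^pe^{-dx}\le(p/d)^p$. The bound on the degree is immediate.

For the coefficients we may assume $\ell\ge1$. Put $d=2^{\ell-1}$ and $\tilde w_j=w(j/(2d))-w(j/d)$, which vanishes unless $d\le j\le4d$. In the basis $(1-x)^j$, multiplication by $x$ is the backward difference $(\nabla\theta)_j=\theta_j-\theta_{j-1}$. By the Leibniz rule, the $j$-th coefficient of $\Delta_\ell$ is
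$$
\sum_{i=0}^r\binom ri(\nabla^ia)_j\,(\nabla^{r-i}\tilde w)_{j-i}.
$$
It vanishes unless $d\le j\le4d+r$. In this range $(\nabla^ia)_j=(-1)^j\binom{p-r+i}j=O(d^{\,r-p-i-1})$ by Stirling's formula. The smoothness of $w$ gives $\nabla^{r-i}\tilde w=O(d^{\,i-r})$. So there are $O(d)$ nonzero coefficients, each of size $O(d^{-p-1})$.
\end{proof}

\begin{claim}\label{cl:density}
Let $W$ be as in (\ref{eq:W}). For a unit vector $v\in\R^k$,
$$
Wv=\frac{\sqrt\xi}\zeta\big(\sqrt\xi\,v+g'\big),
$$
where $\xi$ and $\zeta$ are $\chi^2_b$ variables, $g'$ is standard Gaussian on $v^\perp$, and the three are independent. For any $v\ne0$, the vector $Wv$ has the density
$$
\rho(y\mid v)=C_{k,b}\,|v|^{1-b}\,(v^Ty)^{(3b-2)/2}\,\big(v^Ty+|y|^2\big)^{-(k+2b-1)/2}
$$
on the half-space $v^Ty>0$, and density zero elsewhere.
\end{claim}
\begin{proof}
Let $|v|=1$. Put $\xi=|G^Tv|^2$ and $g'=(I-vv^T)GG^Tv/\sqrt\xi$. The first statement holds because $G^Tv$ and $(I-vv^T)G$ are independent.

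Write $s=v^Ty$ and $q=|y|^2$. The density of $GG^Tv=\xi v+\sqrt\xi\,g'$ at $y$ is proportional to
$$
s^{b/2-1}e^{-s/2}\cdot s^{-(k-1)/2}e^{-(q-s^2)/(2s)}=s^{(b-k-1)/2}e^{-q/(2s)}.
$$
After division by $\zeta$ the density is proportional to
$$
\int_0^\infty\zeta^k(\zeta s)^{(b-k-1)/2}e^{-\zeta q/(2s)}\,\zeta^{b/2-1}e^{-\zeta/2}\,d\zeta\ \propto\ s^{(b-k-1)/2}(1+q/s)^{-(k+2b-1)/2}.
$$
This is the stated formula for $|v|=1$. For general $v$, use $\rho(y\mid v)=|v|^{-k}\rho(y/|v|\mid v/|v|)$.
\end{proof}

The next claim is a form of the Blaschke--Petkantschin formula.

\begin{claim}\label{cl:BP}
Let $1\le j\le k$ and let $u$ be a uniform unit vector in $\R^{k+1}$. Let $\gamma_j$ be the density at $0$ of its first $j$ coordinates. For every measurable $F\ge0$,
$$
\E_u\int_{(u^\perp)^j}F(u,B)\,dB=\gamma_j\int_{\R^{(k+1)\times j}}\det(B^TB)^{-1/2}\ \E_{u\perp B}F(u,B)\,dB .
$$
\end{claim}
\begin{proof}
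The matrices $B$ of rank less than $j$ form a null set on both sides. So it suffices to treat a continuous $F$ with compact support in the set where $B$ has rank $j$. Consider
$$
(2\delta)^{-j}\ \E_u\int_{\R^{(k+1)\times j}}F(u,B)\,\mathbf 1\{B^Tu\in[-\delta,\delta]^j\}\,dB .
$$
If we integrate over $B$ first, the limit as $\delta\to0$ is the left-hand side.

Now fix $B$ instead. The vector $B^Tu$ is distributed as $(B^TB)^{1/2}$ times the first $j$ coordinates of $u$. Its density is thus continuous at $0$, with value $\gamma_j\det(B^TB)^{-1/2}$. The law of $u$ given $B^Tu\in[-\delta,\delta]^j$ tends to the uniform law on the unit vectors orthogonal to the columns of $B$. Both limits are uniform on the support of $F$. So the same expression also tends to the right-hand side.
\end{proof}

\begin{claim}\label{cl:moments}
For every $K\ge1$ there is $h=h(p,K)\in(0,1)$ with the following property. For every integer $b\ge1$ there are probability measures $\mu_0,\mu_1$ on $[0,1]$ whose moments agree up to degree $b$, and such that
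$$
\int(x+h/b^2)^p\,d\mu_1\ \ge\ K\int(x+h/b^2)^p\,d\mu_0 .
$$
\end{claim}
\begin{proof}
Let $f(x)=(x+h/b^2)^p$, and suppose that no such measures exist. Let $P$ range over polynomials of degree at most $b$. Then
$$
\max_{\mu_0,\mu_1}\ \inf_P\Big[\int(f-P)\,d\mu_1+\int(P-Kf)\,d\mu_0\Big]<0,
$$
since the infimum is $-\infty$ unless the moments agree, and the pairs whose moments agree form a compact set. By the minimax theorem, some $P$ has $\max(f-P)+\max(P-Kf)<0$. After adding a constant to $P$ we get $f\le P\le Kf$ on $[0,1]$.

Let $\Phi$ be the polynomial of degree $b-1$ defined by $\Phi(\sin^2\vartheta)=\big(\sin(b\vartheta)/(b\sin\vartheta)\big)^2$. On $[0,1]$ we have $0\le\Phi(x)\le\min\{1,1/(b^2x)\}$. For $0\le x\le b^{-2}$ we have $\Phi(x)\ge4/\pi^2>1/3$. With $r=\lceil p\rceil$, put
$$
R(y)=b^{2p}\,P(y/b^2)\,\Phi(y/b^2)^r .
$$
This polynomial has degree at most $(r+1)b$, and $0\le R\le2^pK$ on $[0,b^2]$.

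Markov's inequality states that differentiating a polynomial of degree $d$ multiplies its maximum modulus on an interval of length $L$ by at most $2d^2/L$. Applying it $r$ times gives $|R^{(r)}|\le C_1$ on $[0,b^2]$. Here and below, $C_1$ and $C_2$ depend only on $p$ and $K$. On $[0,1]$ we also have
$$
3^{-r}y^p\le R(y)\le K(y+h)^p .
$$
Let $R_0$ be the Taylor polynomial of $R$ of degree $r-1$ at $0$, so that $|R(y)-R_0(y)|\le C_1y^r$. On $[0,h]$ this gives $|R_0|\le(2^pK+C_1)h^p$. Rescale to $[0,1]$ and use the equivalence of norms on polynomials of degree at most $r-1$. We find that the coefficient of $y^i$ in $R_0$ has modulus at most $C_2h^{p-i}\le C_2h^{p-r+1}$. Therefore
$$
3^{-r}y^p\le C_1y^r+rC_2h^{p-r+1}\qquad\text{for all }y\in[0,1].
$$
Since $p$ is not an integer, $r-1<p<r$. Choose $y>0$ so small that the first term on the right is less than half of the left-hand side. Then choose $h$ so small that the same is true of the second term. These choices depend only on $p$ and $K$, and they give a contradiction.
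\end{proof}

\begin{thebibliography}{99}
\bibitem{AOST} J.~Acharya, A.~Orlitsky, A.~T. Suresh, and H.~Tyagi. Estimating R\'enyi entropy of discrete distributions. \emph{IEEE Trans. Inform. Theory}, 63, 2017.
\bibitem{ABH} N.~Agarwal, B.~Bullins, and E.~Hazan. Second-order stochastic optimization for machine learning in linear time. \emph{JMLR}, 18, 2017.
\bibitem{BBCMW} R.~Beals, H.~Buhrman, R.~Cleve, M.~Mosca, and R.~de~Wolf. Quantum lower bounds by polynomials. \emph{J. ACM}, 48, 2001.
\bibitem{BJMMR} R.~Bhattacharjee, R.~Jayaram, C.~Musco, C.~Musco, and A.~Ray. Improved spectral density estimation via explicit and implicit deflation. arXiv:2410.21690.
\bibitem{B} V.~Braverman. Approximations of Schatten norms via Taylor expansions. arXiv preprint, August 2018.
\bibitem{DS} K.~R. Davidson and S.~J. Szarek. Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, vol.~I, 2001.
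\bibitem{DEM} M.~Derezi\'nski, E.~N. Epperly, and R.~A. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842.
\bibitem{DGN} O.~Devolder, F.~Glineur, and Y.~Nesterov. First-order methods of smooth convex optimization with inexact oracle. \emph{Math. Program.}, 146, 2014.
\bibitem{HT} E.~Hallman and D.~Troester. A multilevel approach to stochastic trace estimation. arXiv:2103.10516.
\bibitem{HMAS} I.~Han, D.~Malioutov, H.~Avron, and J.~Shin. Approximating spectral sums of large-scale matrices using stochastic Chebyshev approximations. \emph{SIAM J. Sci. Comput.}, 39, 2017.
\bibitem{Hut} M.~F. Hutchinson. A stochastic estimator of the trace of the influence matrix for Laplacian smoothing splines. \emph{Comm. Statist. Simulation Comput.}, 18, 1989.
\bibitem{JKKNS} P.~Jain, S.~M. Kakade, R.~Kidambi, P.~Netrapalli, and A.~Sidford. Accelerating stochastic gradient descent for least squares regression. In \emph{COLT}, 2018.
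\bibitem{JVHW} J.~Jiao, K.~Venkat, Y.~Han, and T.~Weissman. Minimax estimation of functionals of discrete distributions. \emph{IEEE Trans. Inform. Theory}, 61, 2015.
\bibitem{Led} M.~Ledoux. \emph{The Concentration of Measure Phenomenon}. AMS, 2001.
\bibitem{LNS} O.~Lepski, A.~Nemirovski, and V.~Spokoiny. On estimation of the $L_r$ norm of a regression function. \emph{Probab. Theory Related Fields}, 113, 1999.
\bibitem{MNSUW} C.~Musco, P.~Netrapalli, A.~Sidford, S.~Ubaru, and D.~P. Woodruff. Spectrum approximation beyond fast matrix multiplication: algorithms and hardness. In \emph{ITCS}, 2018.
\bibitem{WY} Y.~Wu and P.~Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. \emph{IEEE Trans. Inform. Theory}, 62, 2016.
\bibitem{Y} L.~F. Yang. Near-optimal bounds for sketching the Schatten norms. arXiv:2608.22247.
\end{thebibliography}

\end{document}
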